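# One Mini-batch Sequence for Every Batch Size: Robust Submodular Partitioning at All Scales

Claude

*Autonomous unpublished manuscript*

**Abstract**

Robust submodular partitioning splits $n$ data points into $m$ mini-batches of size $k$ so as to maximize the worst value of a normalized monotone submodular function. Wang et al. (2019) proved a ratio of order $1/m$, and later work reached about $0.133$, each for one batch size fixed in advance. We show that one sequence can serve all batch sizes. For fixed $\epsilon$, a randomized algorithm with $n\,\mathrm{polylog}\,n$ function evaluations orders the data so that, for every $k$ dividing $n$, any $k$ consecutive points are worth $1-1/e-\epsilon$ times the optimum for size $k$, up to an additive loss. This loss is $O(\epsilon^{-1}\log(1/\epsilon))$ times the largest value of a single point. The constant $1-1/e$ is optimal for polynomially many evaluations, and some additive loss is unavoidable. For one prescribed $k$, a second randomized polynomial-time algorithm achieves ratio $1/3-\epsilon$ with no additive loss. It also keeps the guarantee for all other sizes, with the coefficient of the loss raised to $\epsilon^{-O(1)}$.

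## 1 INTRODUCTION

Large training sets are often written to disk in one order and then read many times. That order determines every mini-batch the learner sees, so it pays to choose it carefully. Wang et al. (2019) measure the quality of a mini-batch by a submodular function and maximize the quality of the worst one. Their main theorem gives the ratio $\frac{e-1}{(e-1)m+1}$ for $m$ mini-batches of equal size.

A stored sequence should do more than produce good mini-batches of one size. Runs of adjacent mini-batches should be representative too, and the sequence should remain good if the batch size or the starting point changes. Wang et al. address the first goal with an $r$-level hierarchy. Their bound for it covers only the bottom level, needs a balance assumption, and loses a further factor exponential in $r$. They leave the direct optimization of the sequence to future work.

In this paper we control every *window* of the sequence, meaning every set of consecutive points. For a normalized monotone submodular function given by a value oracle, our contributions are: (1) a randomized algorithm whose output attains the factor $1-1/e-\epsilon$ for all windows and batch sizes at once, up to the value of $O(\epsilon^{-1}\log(1/\epsilon))$ points; (2) a general theorem behind it, which needs only monotonicity and compares each window with a low quantile of a slightly smaller random sample; (3) a ratio of $1/3-\epsilon$ for the original problem on all instances, achieved together with the window guarantee at a larger additive loss; (4) lower bounds showing that $1-1/e$ cannot be raised with polynomially many evaluations, and that no constant ratio is possible for two batch sizes at once without some slack.

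## 2 RELATED WORK

Wei et al. (2015) applied robust submodular partitioning to parallel training, and Wang et al. (2019) added the block size constraint. The best published ratio we know under that constraint is $(1-1/e)^2/3\approx0.133$, due to Wang et al. (2021).

Without size constraints, Krause et al. (2009) and Barman and Krishnamurthy (2020) obtained constant ratios, and we borrow their separation of heavy and light points. Boehmer (2026) obtains $2/5$, and $1/3$ when the total number of allocated points is bounded. Neither result bounds the size of each block. Chekuri et al. (2025) round fractional allocations without decreasing the multilinear value, up to one item per agent, which is nearly lossless for small items. Each of these works produces one partition. Our windows overlap and have all lengths.

Babichenko et al. (2024) introduced quantile shares, which compare a bundle with a quantile of a random bundle. Jain et al. (2026) proved that thinned quantile shares are feasible for all monotone valuations. We use the same kind of benchmark for a single function, and meet it efficiently on all windows of one sequence. Lu et al. (2022) order data by balancing sums of gradients, which are linear statistics.

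Our splitting procedure follows the method of conditional probabilities (Raghavan, 1988). Its analysis uses a discrete analogue of the restricted hypercontractivity of Nourdin et al. (2020), which we prove directly. The differential inequality in Lemma 2 adapts the continuous greedy analysis (Călinescu et al., 2011). Our oracle lower bound adapts Mirrokni et al. (2008).

## 3 SUBMODULAR GUARANTEES FOR WINDOWS

Let $V$ be a ground set of $n\ge2$ points. Unless stated otherwise, $f:2^V\to\mathbb R$ is monotone and submodular with $f(\emptyset)=0$. Write $f(v|S)=f(S\cup\{v\})-f(S)$ and $\Delta=\max_v f(\{v\})$. For $k$ dividing $n$, let $m=n/k$ and let $\Pi(V,k)$ be the set of partitions into blocks of size $k$. The robust partition problem is

$$\mathrm{OPT}_k=\max_{\pi\in\Pi(V,k)}\ \min_{A\in\pi}f(A).\tag{1}$$

We also use a deletion-robust benchmark in the spirit of Orlin et al. (2018):

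$$\mathrm{OPT}^{(h)}_k=\max_{\pi\in\Pi(V,k)}\ \min_{A\in\pi}\ \min_{|Z|<h}f(A\setminus Z).$$

Sequences are cyclic, so windows may wrap around. Let $R_p$ contain each point independently with probability $p$, and put $F(p)=\mathbb E f(R_p)$.

**Theorem 1.** *Let $\epsilon,\eta\in(0,1/2]$. There are numbers $\kappa=O(\epsilon^{-1}\log(1/\epsilon))$ and $h=O(\epsilon^{-2}\log(1/\epsilon))$, and a randomized polynomial-time algorithm using $n\cdot\mathrm{poly}(\log(n/\eta),1/\epsilon)$ evaluations of $f$, with the following guarantee. With probability at least $1-\eta$, the algorithm outputs a sequence in which, for every window $W$ and every $k$ dividing $n$, writing $\ell=|W|$ and $\rho=1-(1-\ell/n)^{n/k}$:*

*(i) $f(W)\ge(1-\epsilon)F(\ell/n)-\kappa\Delta\ge(1-\epsilon)\rho\,\mathrm{OPT}_k-\kappa\Delta$;*

*(ii) $f(W)\ge(\rho-\epsilon)\,\mathrm{OPT}_k^{(h)}$;*

*(iii) $f(W)\ge\big(1-e^{\kappa-(1-\epsilon)\ell/k}\big)\,\mathrm{OPT}_k$.*

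Section B of the supplement has the proof. For $\ell=k$ we have $\rho=1-(1-1/m)^m>1-1/e$. Part (i) therefore gives the ratio $1-1/e-2\epsilon$ for Eq. (1), simultaneously for every $k$ with $\kappa\Delta\le\epsilon\,\mathrm{OPT}_k$. Parts (ii) and (iii) are purely multiplicative and remain useful when single points are large. Their slack is instead a few deletions from the optimal blocks, or a longer window.

Cutting the sequence at the multiples of $k_1>\dots>k_r$, where each size divides the previous one and $k_1$ divides $n$, gives a hierarchy. Theorem 1 applies at all of its levels, with no dependence on $r$.

It matters that $\kappa$ is independent of $n$. Suppose $f$ counts the points of a set that contains half of $V$, and $k\approx\frac12\log_2n$. A random shuffle then very likely has a mini-batch of value zero, although $\mathrm{OPT}_k=\lfloor k/2\rfloor$.

## 4 HIERARCHICAL RANDOM SPLITTING

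In this section $f$ is any monotone set function. Define its quantile

$$Q_\delta(p)=\max\{t:\Pr[f(R_p)<t]\le\delta\},$$

which is non-decreasing in $p$. Fix $\delta=\epsilon^c$ for a large absolute constant $c$, and put $b=\lceil50/\epsilon\rceil$ and $D=1+\lceil\log_bn\rceil$.

We place the points on the circle $\mathbb R/\mathbb Z$, one base-$b$ digit at a time. A *cell* of depth $d$ is an interval $[ab^{-d},(a+1)b^{-d})$ with integer $a$. It has $b$ children of depth $d+1$. A *test arc* of level $j\in\{2,\dots,D\}$ is a union of at least one and fewer than $b^2$ consecutive cells of depth $j$. An arc $J$ *cuts* a cell $C$ if $0<|J\cap C|<|C|$, where $|\cdot|$ denotes length.

At every moment the current cells partition the circle, and each point $v$ belongs to a current cell $C(v)$. Let $R(J)$ contain each $v$ independently with probability $x_v(J)=|J\cap C(v)|/|C(v)|$. Given a threshold $t_p$ for each test length $p$, we track

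$$X(J)=\sum_vx_v(J),\qquad Y(J)=\Pr[f(R(J))<t_{|J|}],\qquad L(J)=-\ln\max\{Y(J),\delta\}.$$

To *split* a cell is to send each of its points to an independent uniformly random child. Primes denote values after a split. For $i\ge1$ put

$$g_i=\min\{1,9/i^2\},\quad\sigma_i=\min\{1,b^{3-i}\},\quad\nu_i=1+\sigma_i(1/g_i-1),\quad u_i=\ln(100b^5/g_i).$$

A split of a depth-$d$ cell is *accepted* if, for every $i\ge1$, each test arc $J$ of level $d+i$ that cuts the cell satisfies

$$\hat L'(J)\ge\hat L(J)/\nu_i-g_i(u_i+2),\qquad X'(J)\le(1+g_i/b)X(J)+bg_iu_i.\tag{2}$$

Here $\hat L,\hat L'$ are sampled estimates of $L,L'$ with error at most $g_i$. Arcs that have the same length and the same vectors $x$ and $x'$ share one test.

**Algorithm 1: Hierarchical Random Splitting**

1. For each test length $p$, find by sampling a threshold $t_p\in[Q_\delta(p),Q_{3\delta}(p)]$.
2. Put all points in the cell of depth $0$.
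3. For $d=0,\dots,D-1$, and each depth-$d$ cell in turn, draw splits until one is accepted, and keep it.
4. Return the points in the order of their cells, breaking ties arbitrarily.

**Theorem 2.** *There is an absolute constant $c$ such that the following holds for every monotone $f$ and all $\epsilon,\eta\in(0,1/2]$. Put $\delta=\epsilon^c$ and $\kappa_0=c\,\epsilon^{-1}\ln(1/\epsilon)$. With probability at least $1-\eta$, Algorithm 1 runs in polynomial time, uses $n\cdot\mathrm{poly}(\log(n/\eta),1/\epsilon)$ evaluations, and returns a sequence in which every window $W$ of $\ell$ points satisfies*

$$f(W)\ge Q_\delta(p_\ell),\qquad p_\ell=\max\{0,(1-\epsilon)\ell-\kappa_0\}/n.$$

The proof is given in Section A. Two facts remove the dependence on $n$. A split affects only a bounded number of essentially different arcs at each level. Moreover, its effect on an arc decays geometrically with the difference in scale, so the losses are summable over all depths.

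## 5 A CONSTANT RATIO FOR A PRESCRIBED BATCH SIZE

When $\Delta$ is comparable to $\mathrm{OPT}_k$, Theorem 1(i) says nothing about mini-batches of size $k$. We then build the mini-batches first and order them afterwards. Arbitrary good mini-batches will not do, because they may group together points that ought to be spread out. Algorithm 2 avoids this by drawing the core, or *anchor*, of each mini-batch from a short stretch of a random stream.

**Algorithm 2: Anchored Mini-batches** (with guesses $T$ and $N$)

1. Put $\alpha=1/3-\epsilon$. Call $v$ *heavy* if $f(\{v\})\ge\alpha T$, and *light* otherwise. Take as many heavy singletons as possible, up to $m$, as anchors. Let $s$ be the number of anchors still missing. If $s=0$, go to line 5.
2. Give each light point an independent uniform time in $[0,1)$, and stream the light points in time order. Divide $[0,1)$ into $N$ equal *slots*.
3. Fill $s+N-1$ *bags*, one after another. A bag starts with $S=\emptyset$ and closes when $f(S)\ge\alpha T$. While it is open, put $\theta=(\alpha T-f(S))/(k-|S|)$. If a point read by this bag has $f(v|S)\ge\theta$, add it to $S$. Otherwise read the next point.
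4. Abort if more than a $1-\epsilon$ fraction of the stream has been read. Otherwise take as anchors the sets $S$ of $s$ bags that each read from a single slot.
5. Complete the anchors to mini-batches of size $k$, assigning all other points uniformly at random to the free places.
6. Order the mini-batches by Algorithm 1, applied to the function $P\mapsto f(\bigcup_{A\in P}A)$.

We try polynomially many guesses, and also the sequence of Theorem 1. Among the candidates that pass a test of their windows, we return the one whose worst mini-batch is best.

**Theorem 3.** *Let $k$ divide $n$, and let $\epsilon,\eta\in(0,1/2]$. In time $\mathrm{poly}(n,1/\epsilon,\log(1/\eta))$, a randomized algorithm finds, with probability at least $1-\eta$, a sequence such that:*

*(a) each of its $m$ successive mini-batches of size $k$ has value at least $(1/3-\epsilon)\mathrm{OPT}_k$;*

*(b) every window $W$ satisfies $f(W)\ge(1-\epsilon)F(|W|/n)-\epsilon^{-O(1)}\Delta$.*

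We prove this in Section C. For small $\epsilon$, part (a) improves the ratio of Wang et al. (2021) for all $m$, and that of Wang et al. (2019) for $m\ge3$. It also replaces the latter paper's bound for the bottom level of a hierarchy, without a balance assumption. Part (b) covers the upper levels.

## 6 LIMITS OF THE GUARANTEES

**Proposition 1.** *Fix $\gamma\in(0,1/2)$ and an integer $m\ge(2/\gamma)\ln(1/\gamma)$, and let $k\to\infty$. There is a random instance with $n=mk$, $\Delta\le1/k$ and $\mathrm{OPT}_k=1-\gamma$ on which any algorithm with $e^{o(k)}$ evaluations has the following limit. With probability $1-o(1)$, every window of its output satisfies $f(W)\le1-e^{-|W|/k}$.*

On these instances the additive term vanishes and $\mathrm{OPT}_k^{(h)}\to\mathrm{OPT}_k$. Thus the factor $\rho$ in Theorem 1(i) and (ii) is optimal as $m\to\infty$. The decay rate in (iii) is optimal up to the factor $1-\epsilon$.

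**Proposition 2.** *For integers $k\ge t\ge2$, there is an additive $f$ on $n=2tk$ points with $\mathrm{OPT}_k>0$ such that every sequence has either a mini-batch of size $k$ with value $0$, or a pair of adjacent mini-batches with value at most $\frac2{t+1}\mathrm{OPT}_{2k}$.*

Some slack is therefore necessary in Theorem 1. For the same reason, Theorem 3(a) cannot hold for both $k$ and $2k$. Both propositions are proved in Section D.

## 7 CONCLUSION

A single sequence can meet the optimal factor for robust submodular partitioning at all batch sizes and offsets, up to the value of a bounded number of points. One chosen size can also receive a constant ratio with no such loss.

Our algorithms are randomized, the constant $c$ is large, and we report no experiments. We do not claim that $1/3$ is optimal in Theorem 3(a). It would be interesting to know the best ratio compatible with part (b), and whether Algorithm 1 can be derandomized in the value oracle model.

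## References

Y. Babichenko, M. Feldman, R. Holzman, and V. V. Narayan. Fair division via quantile shares. In *STOC*, 2024.

S. Barman and S. K. Krishnamurthy. Approximation algorithms for maximin fair division. *ACM Transactions on Economics and Computation*, 2020.

K. Boehmer. Submodular max-min allocation under identical valuations. arXiv:2604.12417, 2026.

G. Călinescu, C. Chekuri, M. Pál, and J. Vondrák. Maximizing a monotone submodular function subject to a matroid constraint. *SIAM Journal on Computing*, 2011.

C. Chekuri, P. Kulkarni, R. Mehta, and J. Vondrák. Cycle cancellation for submodular fractional allocations and applications. arXiv:2511.21099, 2025.

C. Chekuri, J. Vondrák, and R. Zenklusen. Dependent randomized rounding for matroid polytopes and applications. arXiv:0909.4348, 2009.

V. Jain, C. Mizgerd, and S. Ravichandran. Thinned quantile shares are universally feasible. arXiv:2605.04300, 2026.

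A. Krause, R. Rajagopal, A. Gupta, and C. Guestrin. Simultaneous placement and scheduling of sensors. In *IPSN*, 2009.

Y. Lu, W. Guo, and C. De Sa. GraB: Finding provably better data permutations than random reshuffling. In *NeurIPS*, 2022.

V. Mirrokni, M. Schapira, and J. Vondrák. Tight information-theoretic lower bounds for welfare maximization in combinatorial auctions. In *EC*, 2008.

I. Nourdin, G. Peccati, and X. Yang. Restricted hypercontractivity on the Poisson space. *Proceedings of the AMS*, 2020.

J. B. Orlin, A. S. Schulz, and R. Udwani. Robust monotone submodular function maximization. *Mathematical Programming*, 2018.

P. Raghavan. Probabilistic construction of deterministic algorithms: Approximating packing integer programs. *Journal of Computer and System Sciences*, 1988.

S. Wang, W. Bai, C. Lavania, and J. A. Bilmes. Fixing mini-batch sequences with hierarchical robust partitioning. In *AISTATS*, 2019.

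S. Wang, T. Zhou, C. Lavania, and J. A. Bilmes. Constrained robust submodular partitioning. In *NeurIPS*, 2021.

K. Wei, R. Iyer, S. Wang, W. Bai, and J. A. Bilmes. Mixed robust/average submodular partitioning: Fast algorithms, guarantees, and applications. In *NIPS*, 2015.

# SUPPLEMENTARY MATERIAL

## A PROOF OF THEOREM 2

**Lemma 1.** *Let $\phi:\{0,1\}^V\to[0,\infty)$ be non-increasing, with multilinear extension $\Phi$. Let $x'\in[0,1]^V$ have independent coordinates and mean $x$. Suppose each coordinate is either deterministic or lies in $[0,\sigma]$, where $0<\sigma\le1$. Let $y\in\{0,1\}^V$ have independent coordinates and mean $x$. For $q\ge1$ and $\nu=1+\sigma(q-1)$,*

$$\big(\mathbb E\,\Phi(x')^q\big)^{1/q}\le\big(\mathbb E\,\phi(y)^\nu\big)^{1/\nu}.$$

*Proof.* First take one coordinate. The deterministic case is Jensen's inequality, and $\phi\equiv0$ is trivial. Otherwise scale so that $\phi(0)=1$ and $\phi(1)=1-t$ with $t\in[0,1]$. Convexity on $[0,\sigma]$ gives

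$$\mathbb E(1-tx')^q\le1-\frac x\sigma\big(1-(1-\sigma t)^q\big)=1-qx\int_0^t(1-\sigma z)^{q-1}dz.$$

Since $q\ge\nu$, Bernoulli's inequality gives

$$\big(\mathbb E\,\phi(y)^\nu\big)^{q/\nu}\ge1-\frac{qx}\nu\big(1-(1-t)^\nu\big)=1-qx\int_0^t(1-z)^{\nu-1}dz.$$

The claim follows from $1-\sigma z\ge(1-z)^\sigma$.

For several coordinates, write $x'=(x_1',w)$. The map $y_1\mapsto\Phi(y_1,w)$ is non-increasing for every $w$. The one-coordinate case and Minkowski's inequality for $q\ge\nu$ yield

$$\|\Phi(x')\|_q\le\big\|\,\|\Phi(y_1,w)\|_{L^\nu(y_1)}\big\|_{L^q(w)}\le\big\|\,\|\Phi(y_1,w)\|_{L^q(w)}\big\|_{L^\nu(y_1)}.$$

Apply induction to the inner norm. ∎

We now analyze Algorithm 1. Since $b\ge100$, the parameters satisfy

$$\sigma_i\le g_i^2,\qquad\sum_ig_i\le6,\qquad\prod_i\nu_i^2\le2,\qquad\sum_ig_iu_i\le c_1\ln b$$

for an absolute constant $c_1$. For the product, note that $\nu_i=1$ when $i\le3$, and $\sum_{i\ge4}b^{3-i}i^2/9<1/4$.

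**Number of tests.** Fix a cell $C$ of depth $d$ and a level $d+i$. If $i\le3$, at most $b^2(b^3+b^2)\le2b^5$ test arcs of this level meet $C$.

If $i\ge4$, at most $(b+1)b^4$ of them have an endpoint of a child of $C$ in their interior. Every other arc that meets $C$ lies inside one child. Its vectors $x$ and $x'$ then depend only on that child and on its length, which gives at most $b^3$ further tests. In both cases there are at most $2b^5$ tests for each $i$.

**A split is accepted with probability at least $1/2$.** Assume for now that all thresholds and estimates are accurate. Fix an arc $J$ of level $d+i$ that cuts $C$, and drop the index $i$. Coordinates outside $C$ do not change. For points in $C$, the $x_v'$ are independent and have mean $x_v$. They lie in $[0,\sigma]$, because $|J|<b^{2-d-i}$ and a child has length $b^{-d-1}$.

Apply Lemma 1 with $q=1/g$ to the indicator of $f(S)<t_{|J|}$, which is non-increasing in $S$. This gives $\|Y'\|_q\le Y^{1/\nu}$. By Markov's inequality, $Y'\le e^{gu}Y^{1/\nu}$ except with probability $e^{-u}$. As $\delta\le\delta^{1/\nu}$, this event implies $L'\ge L/\nu-gu$, and hence the first test in Eq. (2).

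For the second test put $\gamma=g/b$. The usual Chernoff calculation gives

$$\mathbb E\,e^{\gamma(X'-X)/\sigma}\le e^{(e^\gamma-1-\gamma)X/\sigma}\le e^{\gamma^2X/\sigma}.$$

So $X'-X\le\gamma X+\sigma u/\gamma$ except with probability $e^{-u}$, and $\sigma u/\gamma\le bgu$. The total rejection probability is at most $\sum_i4b^5e^{-u_i}\le0.24$.

**Accumulated loss.** A test arc changes only when a cell that it cuts is split. It cuts at most two cells of each depth below its level, and none of any other depth. So each $i\ge1$ contributes at most two changes. Each accepted change satisfies $L'\ge L/\nu_i-g_i(u_i+4)$.

Initially $X(J)=n|J|$ and $Y(J)\le3\delta$. At termination, therefore,

$$X(J)\le e^{12/b}\big(n|J|+2c_1b\ln b\big),\qquad L(J)\ge\tfrac12\ln\tfrac1{3\delta}-2c_1\ln b-48.\tag{3}$$

Since $\ln b=O(\ln(1/\epsilon))$, the last expression is positive when $c$ is large enough.

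At termination all $x_v(J)$ are $0$ or $1$. So $X(J)$ is the number of points in $J$, and $Y(J)\in\{0,1\}$. Now $L(J)>0$ forces $Y(J)=0$. The points in $J$ thus have value at least $t_{|J|}\ge Q_\delta(|J|)$.

**From arcs to windows.** Take $c$ large enough that $\kappa_0\ge2c_1b\ln b+1$. For a window $W$ of $\ell$ points, put

$$p^*=(e^{-12/b}\ell-2c_1b\ln b)/n<1.$$

If $p^*<1/n$, then $p_\ell=0$ and the claim is $f(W)\ge f(\emptyset)$.

Otherwise consider the lengths $ab^{-j}$ with $b\le a<b^2$ and $2\le j\le D$. They run from $b^{1-D}\le1/n$ to $1-b^{-2}$, in steps of ratio at most $1+1/b$. Choose the largest one that is at most $p^*$.

Let $J^+$ consist of $a$ cells of depth $j$, beginning with the cell that holds the first point of $W$. By Eq. (3), $J^+$ holds at most $\ell$ points. Removing its first cell leaves a test arc $J^-$ whose points all lie in $W$. Finally,

$$|J^-|\ge(1-2/b)p^*\ge\big((1-14/b)\ell-\kappa_0\big)/n,$$

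so $|J^-|\ge p_\ell$. Hence $f(W)\ge Q_\delta(p_\ell)$.

**Sampling and cost.** Let $t_p$ be the $\lceil2\delta K\rceil$-th smallest of $K=O(\delta^{-1}\log(nb/\eta))$ samples of $f(R_p)$. We have $\Pr[f(R_p)<Q_\delta(p)]\le\delta$ and $\Pr[f(R_p)\le Q_{3\delta}(p)]>3\delta$. Chernoff bounds therefore put $t_p$ in the required interval.

Similarly, $O(g_i^{-2}\delta^{-1}\log(nb/\eta))$ samples estimate $\max\{Y,\delta\}$ within a factor $e^{\pm g_i}$. Here $g_i\ge D^{-2}$.

At most $2bn$ cells are split. Allow each $O(\log(nb/\eta))$ attempts, with at most $2b^5D$ tests per attempt. A union bound over thresholds, estimates and cells bounds the failure probability by $\eta$. The number of evaluations is as claimed. ∎

## B PROOF OF THEOREM 1

We use two known facts. First, the multilinear extension of a submodular function is concave along non-negative directions (Călinescu et al., 2011). Thus $F$ is concave and non-decreasing, with $F(0)=0$ and $F'\le n\Delta$. Second, for monotone submodular $f$ with marginals at most $\Delta$, Chekuri et al. (2009) prove

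$$\Pr[f(R_p)\le F(p)-t]\le e^{-t^2/(2\Delta F(p))}\qquad(t>0).\tag{4}$$

The case $F(p)=0$ is trivial wherever we use this bound.

**Lemma 2.** *Let $O_1,\dots,O_m$ be disjoint sets, each of value at least $T>0$ after any deletion of fewer than $h$ points, where $h\ge1$ is an integer. Put $Z(S)=\max\{0,1-f(S)/T\}$. For $q\ge1$ and $\beta=h(1-(1-1/h)^q)$,*

$$\mathbb E\,Z(R_p)^q\le(1-p)^{m\beta}.$$

*Proof.* Fix $S$ with $Z(S)>0$, and let $z_v=1-Z(S\cup\{v\})/Z(S)\in[0,1]$. We claim that

$$\sum_{v\in O_j}\min\{z_v,1/h\}\ge1\quad\text{for each }j.$$

This is clear if $h$ points of $O_j$ have $z_v\ge1/h$. Otherwise delete the points with $z_v\ge1/h$. The remainder has value at least $T$, so its $z_v$ sum to at least $1$ by submodularity of $\min\{f,T\}$.

Concavity gives $1-(1-z)^q\ge\beta\min\{z,1/h\}$ on $[0,1]$. Hence

$$\sum_v\big(Z(S)^q-Z(S\cup\{v\})^q\big)\ge m\beta Z(S)^q,$$

which also holds when $Z(S)=0$. For $G(p)=\mathbb E Z(R_p)^q$, the expectation of the left side at $S=R_p$ equals $-(1-p)G'(p)$. Integrate from $G(0)=1$. ∎

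Taking $q=h=1$ gives

$$F(p)\ge(1-(1-p)^m)\,\mathrm{OPT}_k.\tag{5}$$

Run Algorithm 1 with accuracy $\epsilon'=\epsilon/5$. Put $\Lambda=\ln(1/\delta)$, $p=p_\ell$ and $\kappa=\kappa_0+\Lambda/\epsilon'$. By Theorem 2, it suffices to bound $Q_\delta(p)$ from below.

*Part (i).* By Eq. (4),

$$Q_\delta(p)\ge F(p)-\sqrt{2\Delta\Lambda F(p)}\ge(1-\epsilon')F(p)-\Delta\Lambda/(2\epsilon').$$

Concavity and $F'\le n\Delta$ give $F(p)\ge(1-\epsilon')F(\ell/n)-\kappa_0\Delta$. This proves the first inequality. The second is Eq. (5).

*Part (ii).* Put $q=\Lambda/\epsilon'$, $h=\lceil\max\{q,\kappa_0\}/\epsilon'\rceil$ and $T=\mathrm{OPT}_k^{(h)}$. We may assume $T>0$, which forces $k\ge h$. We have $\beta\ge h(1-e^{-q/h})\ge(1-\epsilon')q$.

Write $y=(1-p)^m$. Lemma 2 and Markov's inequality show that, with probability at least $1-\delta$,

$$Z(R_p)\le e^{\epsilon'}y^{1-\epsilon'}\le y^{1-\epsilon'}+2\epsilon'\le y+3\epsilon'.$$

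The function $1-(1-p)^m$ is concave and $m$-Lipschitz in $p$. Therefore $1-y\ge(1-\epsilon')\rho-\kappa_0/k\ge\rho-2\epsilon'$. Hence $Q_\delta(p)\ge(\rho-5\epsilon')T$.

*Part (iii).* Assume $\mathrm{OPT}_k>0$. Lemma 2 with $q=h=1$ and Markov's inequality give $Q_\delta(p)\ge(1-e^{\Lambda-pm})\mathrm{OPT}_k$. Now use $pm\ge(1-\epsilon)\ell/k-\kappa_0$. ∎

## C PROOF OF THEOREM 3

We assume $\epsilon\le1/100$ and prove the theorem with $O(\epsilon)$ in place of $\epsilon$. Rescaling then gives the statement. The number $\kappa$ is that of Theorem 1, and $\delta,\kappa_0$ are those of Theorem 2, all at accuracy $\epsilon$.

### C.1 Reductions

We can estimate every $F(\ell/n)$ within $\Delta$ using polynomially many samples, because $0\le f\le n\Delta$. We can therefore test (b) on all windows of a candidate, at an extra loss of $2\Delta$. It thus suffices to generate a list of candidates that, with probability $\Omega(\epsilon)$, contains one satisfying both (a) and (b). We repeat this $O(\epsilon^{-1}\log(1/\eta))$ times and return the passing candidate with the best worst mini-batch.

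The sequence of Theorem 1 suffices if $k=1$, $m=1$ or $\mathrm{OPT}_k=0$. It also suffices if $F(1/m)\ge10\kappa\Delta$. In that case its mini-batches have value at least $0.89F(1/m)\ge\mathrm{OPT}_k/2$, by Eq. (5). We may therefore assume $k,m\ge2$ and

$$F(1/m)<10\kappa\Delta,\qquad0<\mathrm{OPT}_k<20\kappa\Delta.\tag{6}$$

Let $\omega$ be the $m$-th largest singleton value. Then $\omega\le\mathrm{OPT}_k\le k\omega$, since in every partition some block misses the top $m-1$ points. We try all $T=\omega(1+\epsilon)^i\le k\omega$ with $i\ge0$, and all $N\le n$. Consider the guess with $(1-\epsilon)\mathrm{OPT}_k\le T\le\mathrm{OPT}_k$, and scale $f$ so that $T=1$.

### C.2 Building the anchors

Suppose $s\ge1$. Then the number $n'$ of light points is at least $n-m\ge n/2$. Call an integer $M\ge1$ *certified* if

$$\sum_{v\text{ light}}\max\{0,f(v|S)-\theta\}\ge M(1-f(S)-k\theta)\quad\text{for all }S\subseteq V,\ \theta\ge0.\tag{7}$$

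This holds whenever some set $U$ of at most $Mk$ light points satisfies $\sum_{v\in U}f(v|S)\ge M(1-f(S))$ for all $S$.

At least $s$ optimal blocks contain no heavy point, and the union of $s$ of them certifies $s$. Taking $S=\emptyset$ and $\theta=0$ shows that certified integers are at most $n$. Let $M\ge s$ be the largest one, and consider the guess $N=\lceil\epsilon M\rceil$.

For a set $U$ of at most $sk$ light points, put $F_U(p)=\mathbb E f(R_p\cap U)$. For every $S$, submodularity gives $F_U(p)\le f(S)+p\sum_{v\in U}f(v|S)$. So $F_U(1/(M+1))\ge1$ would certify $M+1$. By maximality of $M$ and concavity of $F_U$,

$$F_U(p)\le1+2pM.\tag{8}$$

**Lemma 3.** *A bag run on a uniformly random order of all light points always closes, with $|S|\le k$. The expected number of points it reads is at most $\frac{2\alpha}{1-\alpha}\cdot\frac{n'}M$.*

*Proof.* When $|S|=k-1$, any added point closes the bag. So an open bag has $|S|<k$. For an open bag put $\tau=k\theta$ and $w=1-|S|/k$, so that $f(S)=\alpha-\tau w$. Call $z=f(v|S)-\theta$ the *excess* of $v$.

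Adding a point of excess $z\ge0$ either closes the bag, or lowers $\theta$ by $z/(k-|S|-1)$. In the second case $\tau$ drops by at least $z/w$. In particular, $0<\tau\le\alpha$ while the bag is open.

Define $\Psi=\tau+\alpha$ for an open bag and $\Psi=0$ for a closed one. Initially $\Psi=2\alpha$, and $\Psi$ never increases. Light points have $z<\alpha$. So adding a point lowers $\Psi$ by at least

$$z\cdot\min\{1/w,\ (\tau+\alpha)/\alpha\}.$$

When the bag is about to read, only unread points have positive excess. By Eq. (7), these excesses total at least $ME$, where $E=1-\alpha-\tau(1-w)>0$. In particular, an unread point exists. Since $\tau\le\alpha\le1/3$,

$$\frac Ew\ge1-\alpha,\qquad E\,\frac{\tau+\alpha}\alpha\ge\frac{(1-\alpha-\tau)(\tau+\alpha)}\alpha=1-\alpha+\frac{\tau(1-2\alpha-\tau)}\alpha\ge1-\alpha.$$

Each unread point is next with probability at least $1/n'$. If its excess is positive, we may take it to be the first point added after the read. So each read lowers $\Psi$ by at least $M(1-\alpha)/n'$ in conditional expectation. Summing over the reads proves the bound. ∎

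The same bound holds for every bag in line 3. Given the points read by earlier bags, the unread points are in uniformly random order. The number read by the next bag therefore has the same law as if it read them backwards from the end of the stream. That number is at most the number read by a bag run on the entire reversed stream, to which Lemma 3 applies.

There are $s+N-1\le(1+\epsilon)M$ bags. Their expected total reading is at most

$$(1+\epsilon)\frac{2\alpha}{1-\alpha}\,n'\le(1-3\epsilon)n'.$$

By Markov's inequality, the algorithm avoids aborting with probability at least $2\epsilon$. In that case all bags close. At most $N-1$ of them cross a slot boundary, so line 4 finds $s$ anchors.

Every anchor has value at least $\alpha T$, which proves (a). The number $n_f$ of points outside the anchors, called *fillers*, is at least $\epsilon n/2$. Both conclusions also hold when $s=0$.

### C.3 Random unions of mini-batches

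For a partition $\mathcal P$ of $V$, let $R_p(\mathcal P)$ be the union of parts chosen independently with probability $p$. We use three partitions:

- $\mathcal P_0$ consists of all singletons.
- $\mathcal P_1$ consists of the anchors and the filler singletons.
- $\mathcal P_2$ consists of the mini-batches.

Fix $p>0$. Put $\bar f=\min\{f,F(p)\}$ and $G_i=\mathbb E\,\bar f(R_p(\mathcal P_i))$, where the partition is held fixed.

Merging two parts $A,A'$ cannot increase such an expectation. Indeed, given the union $S$ of the other chosen parts, the change is

$$p(1-p)\big[\bar f(S\cup A\cup A')+\bar f(S)-\bar f(S\cup A)-\bar f(S\cup A')\big]\le0.$$

We also use that any non-decreasing concave $\phi$ with values in $[0,F(p)]$, defined on an interval starting at $0$, satisfies

$$\phi(y)-\phi(\xi)\le F(p)\,|\xi-y|/y\qquad(y>0).\tag{9}$$

Put $B=c_2\epsilon^{-7}\delta^{-2}$ for a large absolute constant $c_2$.

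**From $\mathcal P_0$ to $\mathcal P_1$.** If $s=0$, these partitions coincide. Suppose $s\ge1$, and let $U$ be the union of the anchors formed by bags. For $p<B/M$, Eq. (8) gives

$$G_0-G_1\le F_U(p)\le3B.$$

For $p\ge B/M$, let $\mathcal P_*$ consist of the heavy singletons and the sets of light points in each slot. It coarsens $\mathcal P_1$, so $G_*\le G_1\le G_0$.

Let $\phi(y)$ be the expectation of $\bar f$ when heavy points are sampled at rate $p$ and light points at rate $y$. Then $\phi$ is concave and $G_0=\phi(p)$. Averaging over the random times gives $\mathbb E G_*=\mathbb E\phi(\xi)$, where $\xi\sim\mathrm{Bin}(N,p)/N$. By Eq. (9) and Cauchy–Schwarz,

$$\mathbb E[G_0-G_*]\le\frac{F(p)}{\sqrt{pN}}\le\frac{F(p)}{\sqrt{\epsilon pM}}.\tag{10}$$

This expectation is unconditional, as $\mathcal P_*$ is defined even when the algorithm aborts.

**From $\mathcal P_1$ to $\mathcal P_2$.** Fix the anchors, and let $P$ be a sample of them at rate $p$. Let $\xi$ be their total number of free places. Its mean is $pn_f$ and its variance is at most $pkn_f$.

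Let $\phi_P(y)$ be the expectation of $\bar f$ on these anchors together with $y$ uniformly random fillers, interpolated linearly in $y$. This function is concave by submodularity. Averaging over line 5 gives $\mathbb E G_2=\mathbb E\phi_P(\xi)$. Jensen's inequality gives $G_1\le\mathbb E\phi_P(pn_f)$. By Eq. (9),

$$\mathbb E[G_1-G_2]\le F(p)\sqrt{\frac k{pn_f}}\le F(p)\sqrt{\frac2{\epsilon pm}}.\tag{11}$$

**All scales at once.** Restrict $p$ to the grid $\{(1+\epsilon)^{-i}:i\ge0\}$. Add up $(G_0-G_*)/F(p)$ over $p\ge B/M$ and $(G_1-G_2)/F(p)$ over $p\ge B/m$. Omit the first sum if $s=0$, and the second if the algorithm aborts.

All terms are non-negative. Eqs. (10) and (11) bound the expected total by geometric series of sum $O(\epsilon^{-3/2}B^{-1/2})\le\epsilon^2\delta$. So the total exceeds $\epsilon\delta$ with probability at most $\epsilon$.

Consequently, with probability at least $\epsilon$, the algorithm does not abort and

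$$G_0-G_2\le\epsilon\delta F(p)+3B\quad\text{for all grid values }p\ge B/m.$$

Integrating Eq. (4) gives

$$F(p)-G_0\le\sqrt{2\Delta F(p)}\le\epsilon\delta F(p)+\Delta/(\epsilon\delta).$$

Now $F(p)-G_2$ is the expected shortfall of $f(R_p(\mathcal P_2))$ below $F(p)$. Also $1=T\le20\kappa\Delta$ by Eq. (6). By Markov's inequality, the $\delta$-quantile of $f(R_p(\mathcal P_2))$ is at least

$$(1-2\epsilon)F(p)-\epsilon^{-O(1)}\Delta.\tag{12}$$

This bound holds trivially for $p<B/m$, since then $F(p)\le BF(1/m)\le10\kappa B\Delta$.

### C.4 Ordering the mini-batches

Apply Theorem 2 in line 6, with failure probability $1/2$. A window $W$ of $\ell$ points contains at least $\ell/k-2$ consecutive whole mini-batches. So $f(W)$ is at least the $\delta$-quantile of $f(R_{p'}(\mathcal P_2))$ at the rate

$$p'=\max\{0,\ (1-\epsilon)\ell/n-(\kappa_0+2)/m\}.$$

If $p'>0$, round it down to a grid value $p$. Otherwise put $p=0$. Concavity of $F$ gives

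$$F(p)\ge(1-\epsilon)^2F(\ell/n)-(\kappa_0+2)F(1/m).$$

With Eqs. (6) and (12), this yields $f(W)\ge(1-4\epsilon)F(\ell/n)-\epsilon^{-O(1)}\Delta$. Thus (a) and (b) hold together with probability at least $\epsilon/2$, as Section C.1 requires. ∎

## D PROOFS OF THE LOWER BOUNDS

**Proof of Proposition 1.** Choose a uniformly random partition $O_1,\dots,O_m$ into blocks of size $k$. Let $\psi(t)=e^{-t}$ on $[0,\gamma]$ and $\psi(t)=e^{-\gamma}(1+\gamma-t)$ on $[\gamma,1]$. Define

$$f(S)=\min\Big\{1-\gamma,\ 1-\prod_j\psi(|S\cap O_j|/k)\Big\}.$$

The function $\psi$ is positive, decreasing, convex and $1$-Lipschitz, with $\psi(0)=1$. So the second term has marginals in $[0,1/k]$ that do not increase with $S$. Hence $f$ is normalized, monotone and submodular, with $\Delta\le1/k$. Since $\psi(1)\le\gamma$, we have $\mathrm{OPT}_k=1-\gamma$.

Fix $S$ with $|S|\le\lceil\gamma n/2\rceil$. Except with probability $e^{-\Omega(k)}$, all intersections $S\cap O_j$ have size at most $\gamma k$. In that case

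$$f(S)=\min\{1-\gamma,\ 1-e^{-|S|/k}\}.$$

At $|S|=\lceil\gamma n/2\rceil$ the right side equals $1-\gamma$, by the choice of $m$. By monotonicity, the formula holds with the same probability for any fixed larger set.

Fix the algorithm's random bits and answer its queries by this formula. Its queries and its at most $n^2$ output windows are then independent of the hidden partition. By a union bound, $f$ agrees with the formula on all of them with probability $1-o(1)$. ∎

**Proof of Proposition 2.** Give $t-1$ points weight $t+1$, give $t+1$ points weight $1$, and give all other points weight $0$. There are $2t$ points of positive weight, so $\mathrm{OPT}_k\ge1$. Placing all unit points in one block of size $2k$ shows that $\mathrm{OPT}_{2k}\ge t+1$.

Suppose all $2t$ mini-batches of a sequence have positive value. Then each contains exactly one point of positive weight. Group them into $t$ adjacent pairs. Some pair contains no point of weight $t+1$, and its value is $2$. ∎
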